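\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{result}[theorem]{Result}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tO}{\widetilde O}
\newcommand{\Acc}{\mathsf{Acc}}
\newcommand{\err}{\mathsf{err}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\poly}{poly}

\title{Testing and learning sparse Pauli channels without entanglement}
\author{Claude}
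\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many queries are needed to test and learn an $n$-qubit Pauli channel when its qubits can only be prepared and measured individually. The answer is governed by the exponent $\omega=\log_4 10\approx1.661$.
\begin{enumerate}
\item \textbf{Learning sparse channels}: A Pauli channel with $s$ nonzero error rates, in unknown positions, can be learned to error $\eps$ in diamond norm with $\tO(s^{\omega}/\eps^2)$ queries. The best previous bound was quadratic in $s$. Our bound is optimal up to logarithmic factors whenever $\eps\le c/\sqrt{\log s}$.
\item \textbf{Learning unstructured channels}: For every $q>1$, the complexity of learning arbitrary error rates in the $\ell_q$ norm is $\widetilde\Theta(\eps^{-\max\{2,\,\omega q/(q-1)\}})$. In the $\ell_2$ norm this is $\widetilde\Theta(\eps^{-\log_2 10})$. Entanglement gives a polynomial advantage exactly when $q<\log_{8/5}16\approx5.899$.
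\item \textbf{Testing}: Sparsity can be tested tolerantly with $\tO(s^{\omega}/(\eps_2-\eps_1)^2)$ queries, and $\Omega(s^{1.594})$ queries are necessary even for constant $\eps_1,\eps_2$. With entanglement, $O(s)$ queries suffice.
\end{enumerate}
The algorithms are non-adaptive and run in polynomial time. They rest on a structural theorem: any $s$ error rates have unbiased single-query estimators whose variances sum to at most $s^{\omega-1}$. The lower bounds allow adaptivity, and each query may use an entangled input or an entangled measurement, as long as it does not use both.
\end{abstract}

{\small\tableofcontents}

\section{Introduction}

Pauli channels are the standard model of noise in quantum error correction, and estimating them is a basic step in benchmarking a device \cite{FW20,HYF21,FO21}. An $n$-qubit Pauli channel has the form
\[
\mathcal E_p(\rho)=\sum_x p(x)\,\sigma_x\rho\,\sigma_x ,
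\]
where the \emph{error rates} $p(x)$ form a probability distribution on the $4^n$ Pauli strings. The channel is \emph{$s$-sparse} if at most $s$ rates are nonzero. With $n$ qubits of quantum memory, one can apply the channel to halves of EPR pairs and measure in the Bell basis. This produces a sample from $p$, so $O(s)$ queries suffice to test sparsity or to learn a sparse channel to constant accuracy.

Entangling gates are themselves a main source of noise, so it is desirable to avoid them. In their work on structured Hamiltonians, Arunachalam, Dutt and Escudero Guti\'errez \cite{ADE24} introduced Pauli hashing. It tests the sparsity of a Pauli channel with $\tO(s^2)$ queries, using only Pauli eigenstates and Pauli measurements. The population recovery algorithm of Flammia and O'Donnell \cite{FO21} uses the same resources. It nearly matches Bell sampling in the $\ell_\infty$ norm, but for $s$-sparse channels in diamond norm it too gives a quadratic bound. It is not evident whether this loss belongs to the two algorithms or to the model. We therefore ask:
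\begin{quote}
\centering\emph{What does it cost to give up entanglement when testing and learning\\ a sparse Pauli channel?}
\end{quote}

\subsection{Problem statement}

In a \emph{query}, one prepares a state of the $n$ qubits and possibly an ancilla, applies the channel once, and measures everything. We consider two kinds of queries.
\begin{itemize}
\item In a \emph{product query}, each qubit is prepared in an eigenstate of $X$, $Y$ or $Z$ and is measured in the same basis. There is no ancilla. Our algorithms use only these.
\item In a \emph{separable query}, either the input state is fully separable across the $n$ qubits and the ancilla, or every element of the measurement is. The other end is unrestricted. Our lower bounds hold for adaptively chosen separable queries.
\end{itemize}
We use the distance $\dist(p,p')=\frac12\|p-p'\|_1$, which equals $\frac12\|\mathcal E_p-\mathcal E_{p'}\|_\diamond$. Let $d_s(p)$ be the distance from $p$ to the nearest $s$-sparse distribution. Unless stated otherwise, algorithms must succeed with probability $2/3$.

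\medskip
\noindent\fbox{\begin{minipage}{0.97\textwidth}
\begin{problem}[Sparse learning]\label{prob:learn}
Given queries to an $s$-sparse $\mathcal E_p$, output a distribution $p'$ with $\dist(p,p')\le\eps$.
\end{problem}
\begin{problem}[Unstructured learning]\label{prob:lq}
Given queries to an arbitrary $\mathcal E_p$, output a vector $\widehat p$ with $\|\widehat p-p\|_q\le\eps$.
\end{problem}
\begin{problem}[Tolerant testing]\label{prob:test}
Given queries to $\mathcal E_p$, distinguish $d_s(p)\le\eps_1$ from $d_s(p)\ge\eps_2$.
\end{problem}
\end{minipage}}

\subsection{Summary of results}

Throughout the paper,
\[
\omega=\log_410\approx1.661,\qquad q_*=\frac{2}{2-\omega}=\log_{8/5}16\approx5.899,\qquad \omega_0=1+\tfrac34\log_43\approx1.594 .
\]
Table~\ref{tab} lists our bounds.

\begin{table}[h]
\centering\small
\begin{tabular}{lcccc}
\toprule
 & Bell sampling & \multicolumn{3}{c}{Without entanglement}\\
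\cmidrule(l){3-5}
 & & Previous upper bound & Our upper bound & Our lower bound\\
\midrule
Sparse learning & $O(s/\eps^2)$ & $\tO(s^2/\eps^2)$ & $\tO(s^\omega/\eps^2)$ & $\widetilde\Omega(s^\omega/\eps^2)$\,$^\dagger$\\
Learning in $\ell_2$ & $O(\eps^{-2})$ & $\tO(\eps^{-4})$ & $\tO(\eps^{-\log_210})$ & $\widetilde\Omega(\eps^{-\log_210})$\\
Learning in $\ell_q$, $q\ge q_*$ & $O(\eps^{-2})$ & $\tO(\eps^{-2q/(q-1)})$ & $\tO(\eps^{-2})$ & $\Omega(\eps^{-2})$\\
Testing, constant gap & $O(s)$ & $\tO(s^2)$ & $\tO(s^\omega)$ & $s^{\omega_0-o(1)}$\\
\bottomrule
\end{tabular}
\caption{Query complexities for large $n$. The previous upper bounds follow from \cite{FO21}, with a factor $\log n$ suppressed, and for testing also from \cite{ADE24}. $^\dagger$For $\eps\le c/\sqrt{\log s}$. For constant $\eps$ we prove $s^{\omega_0-o(1)}$.}
\label{tab}
\end{table}

\begin{enumerate}[(i)]
\item The hard instances for learning are dense channels on $\log_4s$ qubits. Our upper bound says that no other arrangement of $s$ errors, on any number of qubits, is harder by more than logarithmic factors.
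\item The decisive resource is entanglement, not memory. For $s\le2^n$, entangled probes without any ancilla already achieve $\tO(s/\eps^2)$ (Remark~\ref{rem:clifford}).
\item By Pauli twirling, the algorithms apply to every channel. In particular they estimate the Pauli distribution $(|\widehat U_x|^2)_x$ of a unitary $U$.
\item Sparse Hamiltonians behave differently. Zhou and Gong \cite{ZG26a} learn the coefficients of a Hamiltonian of bounded norm to $\ell_\infty$ error $\eps$ in evolution time $\tO(1/\eps^2)$, using product states and product measurements. For $s$ terms and $\ell_2$ error, this is nearly linear in $s$.
\end{enumerate}

\subsection{Results}

\paragraph{Learning sparse channels.} Our main result identifies the exponent of the sparsity.

\begin{result}
Problem~\ref{prob:learn} can be solved with $\tO(s^\omega/\eps^2)$ product queries. If $n\ge\log_4s$ and $\eps\le c/\sqrt{\log s}$, it requires $\widetilde\Omega(s^\omega/\eps^2)$ separable queries.
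\end{result}

The precise statements are Theorem~\ref{thm:sparse} and Corollary~\ref{cor:lower}. To explain the algorithm, suppose first that the support $S$ is known. Flammia and O'Donnell estimate $p(x)$ by a product over the qubits, whose factors are $1$ or $-1/2$ according to whether the outcome on that qubit is consistent with $x$. All $s$ of these estimators can have constant variance at the same time. This happens, for example, when $S$ consists of strings of weight one and the channel is close to the identity.

We add a correction of mean zero to each factor, chosen according to how $S$ branches at the corresponding node of its prefix tree. A sharp inequality on four letters then shows that the total variance is at most $|S|^{\omega-1}$ for every channel (Theorem~\ref{thm:structure}).

When the support is unknown, one can cheaply find a list of $\poly(s/\eps)$ candidates. Applying the structural theorem once to this longer list would lose the improvement. Instead we record estimates for the half of the list with the smallest empirical second moments, and rebuild the estimators for the other half. The variance guarantee weakens as the list shrinks, but it is applied to fewer strings.

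\paragraph{Learning unstructured channels.} The same algorithm bounds the $j$-th largest estimation error for every $j$, with no assumption on the channel. This gives the rate in every $\ell_q$ norm.

\begin{result}
Fix $q\in(1,\infty]$. For $n\ge C_q\log(1/\eps)$, the complexity of Problem~\ref{prob:lq} is $\widetilde\Theta(\eps^{-\max\{2,\,\omega q/(q-1)\}})$, both for product queries and for separable queries.
\end{result}

This combines Theorem~\ref{thm:lq} and Corollary~\ref{cor:lower}. With samples from $p$, the exponent is $\max\{2,q/(q-1)\}$ \cite{Wag15}. The two exponents agree if and only if $q\ge q_*$. The case $q=\infty$ is due to \cite{FO21}, up to a factor $\log n$.

\paragraph{Testing.} For the testing problem of \cite{ADE24}, we improve the dependence on both parameters and rule out a nearly linear dependence on $s$.

\begin{result}
Problem~\ref{prob:test} can be solved with $\tO(s^\omega/(\eps_2-\eps_1)^2)$ product queries. For $\eps_1=1/6$, $\eps_2=1/3$ and $n\ge\log_4s+3$, it requires $s^{\omega_0-o(1)}$ separable queries.
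\end{result}

These are Theorems~\ref{thm:sparse} and~\ref{thm:testlower}. The lower bound compares two random channels whose rates have matching moments, changing one rate at a time. Separable queries learn little about the high-weight Fourier components of such a change. We hide the low-weight components under a small amount of Gaussian noise.

\paragraph{Comparison to previous work.}
The tester of \cite{ADE24} makes $\tO(s^2/(\eps_2-\eps_1)^6)$ queries. The algorithm of \cite{FO21} achieves $\ell_\infty$ error $\eps$ with $O(\eps^{-2}\log(n/\eps))$ queries, which gives the remaining earlier bounds in Table~\ref{tab}. Harper, Yu and Flammia \cite{HYF21} learn sparse channels with stabilizer probes, assuming a random support. Fawzi, Oufkir and Stilck Fran\c{c}a \cite{FOS23} prove that non-adaptive ancilla-free learning of a dense channel needs $\Omega(8^n/\eps^2)$ queries, which corresponds to $s^{3/2}$. The bounds of Chen et al.\ \cite{COZHJ23} concern eigenvalues rather than error rates. We know of no earlier subquadratic upper bound for unentangled probes and arbitrary supports.

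Several of our ingredients come from earlier work. Product estimators and prefix trees are standard in population recovery \cite{DRWY12,WY16,FO21}, and \cite{FO21} also reduces the variance in the special case of a dominant identity error. Our initial candidate list is the sieve of Zhou and Gong \cite{ZG26a,ZG26b}. Proving a power bound for subsets of a cube by induction from a one-coordinate inequality is a familiar method; see for instance \cite{KT17}. The base $10$ is known from state tomography with single-qubit measurements \cite{Yu20,ADLY25}, and our learning lower bound adapts the high-weight perturbations of Acharya, Dharmavarapu, Liu and Yu \cite{ADLY25}. The testing lower bound uses moment matching in the style of Wu and Yang \cite{WuY19}, with interpolation nodes similar to those of \v{S}palek \cite{Spa08}. The main new ingredient is Theorem~\ref{thm:structure}.

\subsection{Discussion and open questions}
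\begin{enumerate}
\item \textbf{Constant accuracy.} We do not determine the exponent of $s$ for testing, or for learning with $\eps$ fixed as $s\to\infty$. Both lie in $[\omega_0,\omega]$. The instances that give $\omega$ have nonnegative rates only for $\eps=O(1/\sqrt{\log s})$. They do exclude every learning bound $s^{\omega'}\poly(1/\eps)$ with $\omega'<\omega$.
\item \textbf{Noisy preparation and measurement.} O'Donnell and Sharma \cite{OS25} extend population recovery to this setting. How much of our variance reduction survives there?
\item \textbf{Limited entanglement.} How does the exponent change when the probes may be entangled within blocks of a few qubits?
\end{enumerate}

\section{Preliminaries}

\subsection{Notation}
We label $I,X,Y,Z$ by the elements of $\PP=\mathbb F_2^2$, with $0$ for the identity, and $n$-qubit Pauli operators $\sigma_x$ by $x\in\PP^n$. The symplectic product is determined by $\sigma_x\sigma_b=(-1)^{[x,b]}\sigma_b\sigma_x$. We write $\supp b=\{i:b_i\ne0\}$ and $|b|=|\supp b|$. The eigenvalues of $\mathcal E_p$ are $\lambda(b)=\sum_xp(x)(-1)^{[x,b]}$, so that $\mathcal E_p(\sigma_b)=\lambda(b)\sigma_b$. Vector norms are unnormalized. We set
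\[
\gamma=\omega-1=\log_4\tfrac52,\qquad r=\frac1{1-\gamma}.
\]
Then $1/\gamma$ and $r$ are H\"older conjugates, $(5/8)^r=1/4$, and $2.9<r<3$.

A distribution supported on a set $A$ is at distance at least $1-p(A)$ from $p$, with equality for $p$ conditioned on $A$. Hence
\begin{equation}\label{eq:ds}
d_s(p)=1-\max_{|A|\le s}p(A).
\end{equation}

\subsection{Product queries}
For $B\in(\PP\setminus\{0\})^n$, prepare qubit $i$ in an eigenstate of $\sigma_{B_i}$, apply $\mathcal E_p$, and measure $\sigma_{B_i}$. Let $y_i=1$ if the eigenvalue has flipped, and $y_i=0$ otherwise. Then
\[
y_i=[e_i,B_i]\quad\text{for all }i,\qquad\text{where }e\sim p .
\]
In a \emph{random product query}, $B$ is uniform. Choosing the signs of the input eigenstates at random implements a Pauli twirl, so the same description holds for a general channel, with $p$ the error rates of its twirl.

\subsection{Concentration inequalities}
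Besides the Chernoff and Hoeffding bounds, we use Bernstein's inequality in the following form.
\begin{lemma}\label{lem:bern}
Let $\overline X$ be the mean of $M$ independent copies of $X$, where $|X-\E X|\le b$ and $\operatorname{Var}X\le v$. With probability at least $1-2\delta'$,
\[
|\overline X-\E X|\le\sqrt{\frac{2v\ln(1/\delta')}{M}}+\frac{2b\ln(1/\delta')}{3M}.
\]
\end{lemma}

\section{Technical results}

We prove an inequality on four letters, use it to construct estimators for one qubit, and then combine these along a prefix tree.

\subsection{An inequality on four letters}
Define
\[
F(u)=\Big(\frac{3+u}4\Big)^r+3\Big(\frac{3-3u}4\Big)^r .
\]
This function is convex on $[0,1]$, and $F(1)=1$. Since $r>2.9$, we have $F(1/3)=(5/6)^r+3\cdot2^{-r}<0.59+0.41=1$. Therefore
\begin{equation}\label{eq:F}
F(u)\le1\qquad\text{for }1/3\le u\le1 .
\end{equation}

\begin{lemma}\label{lem:four}
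Let $\theta$ be a probability distribution on $\PP$, and let $\mu_a=\theta_a^2+\frac34(1-\|\theta\|_2^2)$. Then $\|\mu\|_r\le1$.
\end{lemma}
Equality holds both for point masses and for the uniform distribution.
\begin{proof}
Let $u=\|\theta\|_2^2$, and suppose first that $u\ge1/3$. The convex function $z\mapsto\sum_a(z_a+\frac34(1-u))^r$ on the simplex $\{z\ge0:\sum_az_a=u\}$ is maximized at a vertex, where it equals $F(u)$. Taking $z_a=\theta_a^2$ and using \eqref{eq:F} proves the claim.

Now suppose that $u<1/3$. Write $\theta_a=\frac14+d_a$ and $\Delta=\|d\|_2^2=u-\frac14<\frac1{12}$. Then $\mu_a=\frac58+h_a$, where
\[
h_a=\tfrac12d_a+\big(d_a^2-\tfrac34\Delta\big),\qquad \sum_ah_a=-2\Delta .
\]
We have $\sum_a(d_a^2-\frac34\Delta)^2=\sum_ad_a^4+\frac34\Delta^2\le\frac74\Delta^2$. By the triangle inequality,
\[
\|h\|_2^2\le\Delta\Big(\tfrac12+\sqrt{7/48}\Big)^2\le\tfrac45\Delta .
\]
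All $\mu_a$ lie in $[0,1]$, where the second derivative of $t^r$ is at most $r(r-1)\le2r$. At $t=5/8$ this function has value $1/4$ and derivative $2r/5$. Taylor's theorem gives
\[
\sum_a\mu_a^r\le1+\frac{2r}5(-2\Delta)+r\|h\|_2^2\le1. \qedhere
\]
\end{proof}

\subsection{Estimators for one qubit}
For a distribution $\theta$ on $\PP$, a letter $a\in\PP$, a basis $B\in\PP\setminus\{0\}$ and a bit $y$, define
\begin{equation}\label{eq:g}
g_a(B,y)=\tfrac32\,\one\{y=[a,B]\}-\tfrac12(\theta_a+3\theta_{a+B}).
\end{equation}
Always $|g_a|\le3/2$. The uniform $\theta$ gives the estimator of \cite{FO21}. We choose $\theta$ according to weights $V_a$, which will measure how much of the list lies behind each letter.

\begin{lemma}\label{lem:one}
For every nonzero $V\in\mathbb R_{\ge0}^{\PP}$ there is an explicit $\theta$ with the following properties. For every $e\in\PP$, if $B$ is uniform in $\PP\setminus\{0\}$ and $y=[e,B]$, then
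\begin{enumerate}[(a)]
\item $\E[g_a]=\one\{a=e\}$ for all $a$;
\item $\sum_aV_a\,\E[g_a^2]\le\|V\|_{1/\gamma}$;
\item $V_a\,g_a(B,y)^2\le\|V\|_{1/\gamma}$ for all $a$, $B$ and $y$.
\end{enumerate}
\end{lemma}
\begin{proof}
By homogeneity, assume $\sum_aV_a=1$. Put $c_a=\frac34-V_a$ and $v_a=\one\{a=e\}-\theta_a$, so that $\sum_av_a=0$. We have $[e,B]=[a,B]$ exactly when $e\in\{a,a+B\}$. Therefore
\[
g_a=\one\{a=e\}+\tfrac12(v_a+3v_{a+B}).
\]
Since $\E[v_{a+B}]=-v_a/3$, part (a) holds for every $\theta$. Since $\E[v_{a+B}^2]=(\|v\|_2^2-v_a^2)/3$, we also get $\E[g_a^2]=\one\{a=e\}+\frac34\|v\|_2^2-v_a^2$. Thus
\begin{equation}\label{eq:second}
\sum_aV_a\,\E[g_a^2]=V_e+\sum_ac_av_a^2=\tfrac34-2c_e\theta_e+\sum_ac_a\theta_a^2 .
\end{equation}

\textbf{Case 1: $V_j\ge3/4$ for some $j$.} Let $\theta$ be the point mass at $j$. Then \eqref{eq:second} equals $\frac34\pm c_j$, which is at most $V_j\le\|V\|_{1/\gamma}$. For (c), note that $g_j\in\{1,-\frac12\}$. For $a\ne j$ we have $V_ag_a^2\le\frac14\cdot\frac94<V_j$.

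\textbf{Case 2: all $c_a$ are positive.} Let $\theta_a=\kappa/c_a$, where $\kappa$ is the normalizing constant. Then $c_e\theta_e=\kappa=\sum_ac_a\theta_a^2$. With $\mu$ as in Lemma~\ref{lem:four}, the quantity \eqref{eq:second} equals
\[
\tfrac34-\sum_ac_a\theta_a^2=\sum_aV_a\mu_a\le\|V\|_{1/\gamma}\|\mu\|_r\le\|V\|_{1/\gamma}.
\]
This proves (b).

For (c), fix $a$ and let $t=V_a$. If $t\le1/4$, then $tg_a^2\le9/16$, while H\"older's inequality gives $\|V\|_{1/\gamma}\ge4^{\gamma-1}=5/8$. So assume $1/4<t<3/4$.

Every $c_b$ is at most $3/4$, so $\theta_b\ge\frac43\kappa=\theta_a(1-\frac43t)$. Hence the three numbers $z_B=\frac12(\theta_a+3\theta_{a+B})$ are all at least $z_0:=2\theta_a(1-t)$. They sum to $3/2$, so they are also at most $\frac32-z_0$. As $g_a\in\{\frac32-z_B,-z_B\}$, we obtain $|g_a|\le\frac32-z_0$.

By convexity, $\sum_{b\ne a}1/c_b$ is largest when the remaining weight $1-t$ sits on one letter. Therefore
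\[
\frac1{\theta_a}=1+c_a\sum_{b\ne a}\frac1{c_b}\le1+\Big(\frac34-t\Big)\Big(\frac1{t-1/4}+\frac83\Big)=\frac{8t(1-t)}{3(t-1/4)} .
\]
It follows that $z_0\ge\frac34(1-\frac1{4t})$ and $|g_a|\le\frac34(1+\frac1{4t})$. Consequently
\[
t\,g_a^2\le\frac9{16}\Big(t+\frac12+\frac1{16t}\Big)\le\frac{27}{32}\,t+\frac{15}{32}(1-t)\le\|V\|_{1/\gamma}\,F(3/8)^{1/r}.
\]
The second inequality bounds a convex function by its chord on $[\frac14,\frac34]$. The third is H\"older's inequality for $V$ and the vector $(27,15,15,15)/32$, with the entry $27$ in position $a$. Finally, $F(3/8)\le1$ by \eqref{eq:F}.
\end{proof}

\subsection{Structural theorem for sets of Pauli errors}

\begin{theorem}\label{thm:structure}
For every nonempty $S\subseteq\PP^n$ there are functions $(G_x(B,y))_{x\in S}$ such that, for every Pauli channel $\mathcal E_p$ and a random product query $(B,y)$,
\[
\E[G_x]=p(x),\qquad \sum_{x\in S}\E[G_x^2]\le|S|^{\gamma},\qquad G_x^2\le|S|^\gamma .
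\]
The functions depend only on $S$, and together they can be evaluated with $O(n|S|)$ arithmetic operations.
\end{theorem}
The distribution $p$ need not be supported on $S$.
\begin{proof}
For a word $u$ over $\PP$, let $S_u$ be the set of elements of $S$ that begin with $u$. Suppose that $u$ has length less than $n$ and $S_u\ne\emptyset$. Let $(g^u_a)_a$ be the estimators of Lemma~\ref{lem:one} for the weights $V_a=|S_{ua}|^\gamma$. These weights satisfy $\|V\|_{1/\gamma}=|S_u|^\gamma$. Define
\[
G_x(B,y)=\prod_{i=1}^ng^{x_{<i}}_{x_i}(B_i,y_i),\qquad x_{<i}=x_1\cdots x_{i-1}.
\]
Condition on the error $e\sim p$. The pairs $(B_i,y_i)$ are then independent, so Lemma~\ref{lem:one}(a) gives $\E[G_x\mid e]=\one\{x=e\}$.

For a prefix $u$ of length $k$, let
\[
\Phi(u)=\sum_{x\in S_u}\ \prod_{i>k}\E\big[g^{x_{<i}}_{x_i}(B_i,y_i)^2\mid e\big].
\]
We show that $\Phi(u)\le|S_u|^\gamma$ by downward induction on $k$. This is clear if $k=n$ or $S_u=\emptyset$. Otherwise, by Lemma~\ref{lem:one}(b),
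\[
\Phi(u)=\sum_a\E[(g_a^u)^2\mid e]\,\Phi(ua)\le\sum_a\E[(g_a^u)^2\mid e]\,|S_{ua}|^\gamma\le|S_u|^\gamma .
\]
For the empty word this reads $\sum_x\E[G_x^2\mid e]\le|S|^\gamma$. Averaging over $e$ proves the first two claims. Finally, Lemma~\ref{lem:one}(c) gives $(g^u_a)^2\le(|S_u|/|S_{ua}|)^\gamma$ whenever $S_{ua}\neq\emptyset$. Along the prefixes of $x$, these bounds telescope to $|S|^\gamma$.
\end{proof}

\section{Testing and learning without entanglement}

\subsection{Estimating all error rates}
All our upper bounds come from Algorithm~\ref{alg}. Its first two lines use the fact that $x$ is determined by the two flip patterns it produces in the all-$X$ and all-$Z$ bases.

\begin{algorithm}[h]
\caption{Estimating error rates by halving}\label{alg}
\textbf{Input:} Product queries to $\mathcal E_p$, an integer $J\ge2$, and $\delta\in(0,1/2)$. Set $\delta'=\delta/(40J^2)$ and $M=\lceil8J^\omega\ln(1/\delta')\rceil$.
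\begin{algorithmic}[1]
\State Make $M$ queries in the all-$X$ basis and $M$ queries in the all-$Z$ basis
\State Let $S$ be the set of $x$ whose two flip patterns each have empirical frequency at least $1/(2J)$
\State Initialize $\widetilde p=0$
\While{$S\ne\emptyset$}
\State Construct $(G_x)_{x\in S}$ by Theorem~\ref{thm:structure}, and make $M$ fresh random product queries
\State Let $\widehat m_x$ and $\widehat v_x$ be the empirical means of $G_x$ and $G_x^2$
\State For the $\lceil|S|/2\rceil$ strings with the smallest $\widehat v_x$, set $\widetilde p(x)=\widehat m_x$ and remove $x$ from $S$
\EndWhile
\end{algorithmic}
\textbf{Output:} $\widehat p(x)=\widetilde p(x)$ if $\widetilde p(x)\ge12/J$, and $\widehat p(x)=0$ otherwise
\end{algorithm}

\begin{theorem}\label{thm:profile}
Let $\mathcal E_p$ be any $n$-qubit Pauli channel, and let $\err_j$ be the $j$-th largest of the numbers $|\widehat p(x)-p(x)|$. With probability at least $1-\delta$,
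\[
\err_j\le\frac{92}{j}\,\min\Big\{1,\frac jJ\Big\}^{\omega/2}\qquad\text{for all }j .
\]
Algorithm~\ref{alg} makes $O(J^\omega\log J\log(J/\delta))$ non-adaptive product queries and uses $n\cdot\poly(J,\log(1/\delta))$ arithmetic operations.
\end{theorem}
\begin{proof}
\textbf{Complexity.} At most $2J$ patterns pass the threshold in each basis, so initially $|S|\le4J^2$. There are therefore $O(\log J)$ rounds, and the list sizes sum to at most $8J^2$. The bases do not depend on the data, so all queries can be made in advance.

\textbf{Concentration.} There are at most $J$ strings with $p(x)\ge1/J$. By the Chernoff bound, each of their patterns misses the threshold with probability at most $\exp(-M/(8J))\le\delta'$.

Let $\eta=J^{-\omega}$, so that $\ln(1/\delta')/M\le\eta/8$. Consider a round with $|S|=L$, condition on the earlier data, and let $v_x=\E[G_x^2]$. We have $|G_x|\le L^{\gamma/2}$ and $\E[G_x^4]\le L^\gamma v_x$. Lemma~\ref{lem:bern} and the AM--GM inequality show that, except with probability $4\delta'$,
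\begin{equation}\label{eq:conc}
|\widehat m_x-p(x)|\le\sqrt{v_x\eta}+L^{\gamma/2}\eta,\qquad|\widehat v_x-v_x|\le\tfrac12v_x+L^\gamma\eta .
\end{equation}
The total failure probability is at most $(2J+32J^2)\delta'\le\delta$. From now on, assume that the initial list contains every $x$ with $p(x)\ge1/J$ and that \eqref{eq:conc} always holds.

\textbf{Error in one round.} Theorem~\ref{thm:structure} and \eqref{eq:conc} give $\sum_{x\in S}\widehat v_x\le\frac32L^\gamma+L^{1+\gamma}\eta$. If $x$ is removed in this round, at least $L/2$ strings $x'\in S$ have $\widehat v_{x'}\ge\widehat v_x$. Hence $\widehat v_x\le3L^{\gamma-1}+2L^\gamma\eta$, and so $v_x\le6L^{\gamma-1}+6L^\gamma\eta$.

Put
\[
E_j=\sqrt{\eta\,j^{\gamma-1}}=\frac1j\Big(\frac jJ\Big)^{\omega/2}.
\]
This is decreasing in $j$, and $E_J=1/J$. Since $L\le4J^2$, we also have $L^{\gamma/2}\eta\le2/J$. By \eqref{eq:conc},
\[
|\widetilde p(x)-p(x)|\le3E_L+4L^{\gamma/2}\eta\le3E_L+8/J .
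\]

\textbf{Counting the errors.} Strings outside the initial list have error less than $1/J$. Fewer than $j$ strings are removed in rounds with $L<j$. So the $j$-th largest error of $\widetilde p$ is at most $3E_j+8/J$. The final rounding increases each error by at most $12/J$. Thus $\err_j\le3E_j+20/J$. This is at most $23E_j$ for $j\le J$, and at most $23/J\le92/j$ for $J<j\le4J$.

It remains to treat $j>4J$. If $\widehat p(x)\ne0$, then $p(x)\ge1/J$ or $|\widetilde p(x)-p(x)|>11/J$. Each alternative holds for at most $J$ strings. Hence at least $j-2J\ge j/2$ of the $j$ largest errors occur at strings with $\widehat p(x)=0$, where the error equals $p(x)$. Since the rates sum to one, $\err_j\le2/j$.
\end{proof}

\subsection{Testing and learning sparse channels}

\begin{theorem}\label{thm:sparse}
Let $s\le4^n$ and $\eps,\delta\in(0,1/2)$. For every Pauli channel $\mathcal E_p$,
\[
O\Big(\frac{s^\omega}{\eps^2}\log\frac s\eps\,\log\frac s{\eps\delta}\Big)
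\]
non-adaptive product queries suffice, with probability $1-\delta$, to estimate $d_s(p)$ within $\eps$ and to output an $s$-sparse distribution $p'$ with $\dist(p,p')\le d_s(p)+3\eps$.
\end{theorem}
After rescaling $\eps$, this solves Problem~\ref{prob:learn}. Taking $\eps=(\eps_2-\eps_1)/3$ solves Problem~\ref{prob:test}.
\begin{proof}
Run Algorithm~\ref{alg} with $J=\lceil s(111/\eps)^{2/\omega}\rceil$. For every set $A$ of at most $s$ strings,
\begin{equation}\label{eq:tops}
\sum_{x\in A}|\widehat p(x)-p(x)|\le\sum_{j\le s}\err_j\le92\cdot\frac2\omega\Big(\frac sJ\Big)^{\omega/2}\le\eps .
\end{equation}
Now let $A$ consist of $s$ strings with the largest values of $\widehat p$. By \eqref{eq:ds} and \eqref{eq:tops}, the number $1-\widehat p(A)$ is within $\eps$ of $d_s(p)$, and $1-p(A)\le d_s(p)+2\eps$.

Since $\widehat p\ge0$, we can add or remove mass to obtain a distribution $p'$ on $A$ with
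\[
\sum_{x\in A}|p'(x)-\widehat p(x)|=|1-\widehat p(A)|\le1-p(A)+\eps .
\]
Then $\|p'-p\|_1\le2(1-p(A))+2\eps$, so $\dist(p,p')\le d_s(p)+3\eps$.
\end{proof}

\begin{remark}[Entanglement without memory]\label{rem:clifford}
The subroutine of \cite[Section 3.3]{ADE24} uses mutually unbiased bases and no ancilla. One query yields, for every $x$, a bit of mean $(1+2^np(x))/(2^n+1)$. Lines 1 and 2 of Algorithm~\ref{alg} need only $\tO(s/\eps)$ queries to list all strings of rate at least $\eps/s$. On that list, Lemma~\ref{lem:bern} gives errors $\tO(\sqrt{(p(x)+2^{-n})/T}+1/T)$ from $T$ queries. For $s\le2^n$, Cauchy--Schwarz then gives \eqref{eq:tops}, up to a constant, with $T=\tO(s/\eps^2)$.
\end{remark}

\subsection{Learning unstructured channels}

\begin{theorem}\label{thm:lq}
For fixed $q\in(1,\infty]$, Problem~\ref{prob:lq} can be solved with $\tO(\eps^{-\max\{2,\,\omega q/(q-1)\}})$ non-adaptive product queries.
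\end{theorem}
\begin{proof}
For finite $q$, Theorem~\ref{thm:profile} and the identity $1-\omega/2=1/q_*$ give
\[
\|\widehat p-p\|_q^q\le92^q\Big(J^{-q\omega/2}\sum_{j\le J}j^{-q/q_*}+\sum_{j>J}j^{-q}\Big).
\]
If $q<q_*$, both terms are $O(J^{1-q})$, and we take $J=\Theta(\eps^{-q/(q-1)})$. If $q=q_*$, both are $O(J^{-q\omega/2}\log J)$, and we take $J^\omega=\widetilde\Theta(\eps^{-2})$. For $q>q_*$, use $\|\cdot\|_q\le\|\cdot\|_{q_*}$. The statement follows because $\omega q/(q-1)>2$ exactly when $q<q_*$.
\end{proof}

\section{Lower bounds}

Our hard channels act trivially outside the first $m\le n$ qubits. We regard $p$ as a distribution on $\PP^m$ and write $N=4^m$. For simplicity of notation, outcome sets are finite.

\subsection{Structural lemma for separable queries}

\begin{lemma}\label{lem:sep}
The outcomes $o$ of a separable query can be refined so that
\[
\Pr\nolimits_p[o]=\pi_o\sum_{b\in\PP^m}\lambda(b)\,c_o(b),
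\]
where the distribution $\pi$ and the real numbers $c_o(b)$ do not depend on $p$. Moreover:
\begin{enumerate}[(a)]
\item $\sum_o\pi_oc_o(b)=0$ for $b\ne0$. If $p(x)\ge\beta/N$ for all $x$, then $\Pr_p[o]\ge\beta\pi_o$.
\item $\sum_{|b|=k}c_o(b)^2\le\binom mk$ for all $o$ and $k$.
\item For $x\in\PP^m$ and real $k>0$, the numbers $\Gamma_o=\sum_{|b|\ge k}(-1)^{[x,b]}c_o(b)$ satisfy $\sum_o\pi_o\Gamma_o^2\le N/3^k$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that the input is separable. Add to the outcome the label of the pure product state $\phi_o\otimes\phi_o'$ that was prepared, where $\phi_o$ is on the first $m$ qubits. Let $\tau_o$ be the state proportional to $\langle\phi_o'|M_o|\phi_o'\rangle$, where $M_o$ is the measurement operator. If instead the measurement is separable, split its elements into multiples of pure product states $\phi_o\otimes\phi'_o$. Let $\tau_o$ be the state proportional to $\langle\phi_o'|\rho|\phi_o'\rangle$, where $\rho$ is the input. Discard outcomes for which the operator defining $\tau_o$ vanishes.

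Pauli channels are self-adjoint, so in both cases there are constants $\pi_o>0$ with
\[
\Pr\nolimits_p[o]=\pi_o\,2^m\Tr[\phi_o\,\mathcal E_p(\tau_o)]=\pi_o\sum_b\lambda(b)c_o(b),\qquad c_o(b)=\Tr[\phi_o\sigma_b]\Tr[\tau_o\sigma_b].
\]
For uniform $p$ this equals $\pi_o$. So $\pi$ is a distribution, and the second claim in (a) follows by linearity. The probabilities sum to one for every point mass $p$, which gives the first claim by Fourier inversion.

Each factor of $\phi_o$ has a unit Bloch vector. Hence $\sum_{\supp b=A}\Tr[\phi_o\sigma_b]^2=1$ for each $A\subseteq[m]$, which implies (b).

For (c), write $\phi_o=\bigotimes_i\frac12(I+Q_i)$ with $\pm1$-valued observables $Q_i$. Draw $o\sim\pi$, measure $Q_1,\dots,Q_m$ on $\sigma_x\tau_o\sigma_x$, and call the results $R_1,\dots,R_m$. Since $\prod_{i\in A}Q_i=\sum_{\supp b=A}\Tr[\phi_o\sigma_b]\sigma_b$,
\[
\E\Big[\prod_{i\in A}R_i\ \Big|\ o\Big]=\sum_{\supp b=A}(-1)^{[x,b]}c_o(b).
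\]
By (a), every nonempty product of the $R_i$ has mean zero. So $R$ is uniform on $\{\pm1\}^m$. Jensen's inequality and orthogonality give
\[
\sum_o\pi_o\Gamma_o^2\le\E\Big[\Big(\sum_{|A|\ge k}\prod_{i\in A}R_i\Big)^2\Big]=\#\{A:|A|\ge k\}\le3^{-k}\sum_A3^{|A|}=\frac N{3^k}.\qedhere
\]
\end{proof}

\subsection{Adaptive learning lower bound}

\begin{theorem}\label{thm:learnlower}
There is a constant $c>0$ such that the following holds for $1\le m\le n$ and $0<\eps\le c/\sqrt m$. Estimating every distribution $p$ on $\PP^m$ to $\ell_1$ error $\eps$ requires $\Omega\big(10^m/(\sqrt m\,\eps^2)\big)$ separable queries.
\end{theorem}
\begin{proof}
Let $k\ge1$ maximize $\binom mk9^k$, and let $D=\binom mk3^k$ be the number of strings of weight $k$. The mode of a binomial distribution with $m$ trials has probability $\Omega(1/\sqrt m)$, so $D3^k=\Omega(10^m/\sqrt m)$.

\textbf{Hard instances.} Let $\alpha=C\eps$ for a large constant $C$, and choose $c$ so that $\alpha\le1/(8\sqrt m)$. For $z\in\{\pm1\}^D$, define
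\[
h_z(x)=\frac1{\sqrt D}\sum_{|b|=k}z_b(-1)^{[x,b]},\qquad p_z(x)=\frac{1+\alpha h_z(x)}N .
\]
Call $z$ \emph{good} if $\|h_z\|_\infty\le4\sqrt m$ and $\E_x[h_z(x)^4]\le600$, where $x$ is uniform. For uniform $z$, Hoeffding's bound shows that the first condition fails with probability at most $2\cdot4^m\exp(-8m)<1/200$. The second fails with probability at most $1/200$, because $\E_{z,x}[h_z(x)^4]\le3$. For good $z$, the vector $p_z$ is a distribution with $p_z\ge1/(2N)$. Its eigenvalues of weight $k$ are $\alpha z_b/\sqrt D$, and its other eigenvalues do not depend on $z$.

\textbf{A learner recovers most signs.} Given the output $\widehat p$, let $\widehat z$ be the good string that minimizes $\|\widehat p-p_{\widehat z}\|_1$. Let $H$ be the fraction of coordinates in which $z$ and $\widehat z$ differ. Suppose that $z$ is good and the learner succeeds. Then $g=h_z-h_{\widehat z}$ satisfies $\E_x|g|\le2/C$ and $\E_x[g^4]\le9600$. By Parseval's identity and H\"older's inequality,
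\[
4H=\E_x[g^2]\le(2/C)^{2/3}\,9600^{1/3}.
\]
So $H\le0.01$ if $C$ is large. Over uniform $z$ and the run of the learner, it follows that
\begin{equation}\label{eq:ham}
\E\big[H\cdot\one\{z\text{ good}\}\big]\le\tfrac13+0.01<0.35 .
\end{equation}

\textbf{Information from $T$ queries.} Let $P_z$ be the law of the transcript, and let $z^b$ be $z$ with coordinate $b$ flipped. Suppose that $z$ and $z^b$ are good. By Lemma~\ref{lem:sep}(a), the $\chi^2$-divergence between their outcome distributions on any one query is at most $\frac{8\alpha^2}D\sum_o\pi_oc_o(b)^2$. This also bounds the relative entropy. Apply the chain rule, noting that the history is drawn from $P_z$ for every $b$. Summing over $b$ with Lemma~\ref{lem:sep}(b) gives, for good $z$,
\[
\sum_{b:\ z^b\text{ good}}\mathrm{KL}(P_z\|P_{z^b})\le\frac{8\alpha^2T}D\binom mk=\frac{8\alpha^2T}{3^k}.
\]
Pairing $z$ with $z^b$, and using the inequalities of Pinsker and Jensen, we obtain
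\[
\E\big[H\cdot\one\{z\text{ good}\}\big]\ge\tfrac12\,\E_{z,b}\big[\one\{z,z^b\text{ good}\}\,(1-\dist(P_z,P_{z^b}))\big]\ge0.49-\alpha\sqrt{\frac T{D3^k}} .
\]
Together with \eqref{eq:ham}, this yields $T=\Omega(D3^k/\alpha^2)$.
\end{proof}

\begin{corollary}\label{cor:lower}
The following bounds hold for adaptive separable queries.
\begin{enumerate}[(a)]
\item There is $c'>0$ such that, for $4\le s\le4^n$ and $\eps\le c'/\sqrt{\log s}$, Problem~\ref{prob:learn} requires $\Omega\big(s^\omega/(\eps^2\sqrt{\log s})\big)$ queries.
\item For fixed $q\in(1,\infty]$, small $\eps$ and $n\ge C_q\log(1/\eps)$, Problem~\ref{prob:lq} requires $\widetilde\Omega(\eps^{-\max\{2,\,\omega q/(q-1)\}})$ queries.
\end{enumerate}
\end{corollary}
\begin{proof}
For (a), take $m=\lfloor\log_4s\rfloor$. For (b), an $\ell_q$ error of $\eps$ implies an $\ell_1$ error of at most $\eps\,4^{m(1-1/q)}$ on $\PP^m$. Taking $m=1$ gives $\Omega(\eps^{-2})$. Taking the largest $m$ with $\eps\,4^{m(1-1/q)}\le c/\sqrt m$ gives $\Omega(10^m)=\widetilde\Omega(\eps^{-\omega q/(q-1)})$.
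\end{proof}

\subsection{Adaptive testing lower bound}

We first construct two distributions for a single rescaled error rate.

\begin{lemma}\label{lem:moments}
Let $K\ge1$ be an integer and $\Lambda=1+80K^4$. There are random variables $U^0,U^1\in[0,\Lambda]$ of mean $1$, whose first $K$ moments agree, such that $\Pr[U^0\ne0]\le1/80$ and $\Pr[U^1=1]\ge0.46$.
\end{lemma}
\begin{proof}
Let $t_j=1+80j^4$. By Lagrange interpolation, every polynomial $P$ of degree less than $K$ satisfies $P(t_0)=\sum_{j=1}^Kl_jP(t_j)$, where
\[
|l_j|=\prod_{i\in[K]\setminus\{j\}}\frac{i^4}{|i^4-j^4|}=\frac{2\,(K!)^2}{(K-j)!\,(K+j)!}\prod_{i\in[K]\setminus\{j\}}\frac{i^2}{i^2+j^2}\le\frac2{j^2}.
\]
Consider the signed measure with mass $1$ at $t_0=1$ and mass $-l_j$ at $t_j$. Its positive and negative parts have the same total mass, which is at most $(1+\pi^2/3)/2<2.15$. Normalize them to distributions $\nu^1$ and $\nu^0$, respectively. Their first $K-1$ moments agree, $\nu^1(1)\ge0.46$, and $\nu^0$ is supported on $[81,\Lambda]$.

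Let $U^i$ equal $t_j$ with probability $\nu^i(t_j)/t_j$, and $0$ with the remaining probability. For $d\ge1$, the $d$-th moment of $U^i$ is the $(d-1)$-st moment of $\nu^i$. All claims follow.
\end{proof}

\begin{theorem}\label{thm:testlower}
For $n\ge\log_4s+3$, distinguishing $d_s(p)\le1/6$ from $d_s(p)\ge1/3$ requires $s^{\omega_0-o(1)}$ separable queries. The same bound holds for Problem~\ref{prob:learn} with $\eps=1/20$.
\end{theorem}
\begin{proof}
Let $s\to\infty$, and choose $m$ with $10s\le N=4^m<40s$. Apply Lemma~\ref{lem:moments} with $K=4m$, and set $k=\frac34m-m^{2/3}$ and $\beta=1/(400\sqrt m)$. We show that no tester succeeds with
\begin{equation}\label{eq:T}
T\le\frac{N3^k}{40\Lambda^2}=s^{\omega_0-o(1)}
\end{equation}
queries.

\textbf{Hard instances.} For $f:\PP^m\to\mathbb R$ with average $\overline f$, let
\[
p_f(x)=\frac{1+0.9\,(f(x)-\overline f)}N .
\]
In case $i\in\{0,1\}$ we take $f=U+\xi$. The entries of $U$ are independent copies of $U^i$, and those of $\xi$ are independent centered Gaussians of variance $\beta^2$. Except with probability $o(1/N)$, we have $\|\xi\|_\infty\le0.01$ and $|\overline U-1|\le0.01$. Then $Np_f(x)$ is within $0.03$ of $0.1+0.9U(x)$ for all $x$, so $p_f$ is a distribution.

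In case $0$, with probability $1-o(1)$, at most $N/40<s$ entries of $U$ are nonzero, and so $d_s(p_f)\le0.13$. In case $1$, with probability $1-o(1)$, at least $0.45N$ entries equal $1$, and so $d_s(p_f)\ge0.35\cdot0.97>1/3$.

Let $\Acc(f)$ be the tester's acceptance probability, defined as $0$ if $p_f$ is not a distribution. For a correct tester, $\E[\Acc(f)]$ differs by at least $1/3-o(1)$ between the cases. We switch the entries of $U$ from $U^0$ to $U^1$ one at a time. It suffices to show that each switch changes $\E[\Acc(f)]$ by $o(1/N)$.

\textbf{Hiding the low weights.} Suppose that entry $x_0$ is being switched. Let $W$ be $U$ with this entry set to zero. Up to an error $o(1/N)$, we may fix $W$ and assume $|\overline W-1|\le0.01$. Split the indicator of $x_0$ as $\one_{x_0}=h_{\rm lo}+h_{\rm hi}$, where
\[
h_{\rm hi}(x)=\frac1N\sum_{|b|\ge k}(-1)^{[x+x_0,b]} .
\]
By Parseval's identity and Hoeffding's bound, $\|h_{\rm lo}\|_2^2=\Pr_b[|b|<k]\le\exp(-2m^{1/3})$. In particular, $\Lambda\|h_{\rm lo}\|_2/\beta=o(1)$.

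When the switched entry has value $u\in[0,\Lambda]$, substitute $Y=\xi+uh_{\rm lo}$. Then $\|Y\|_\infty\le0.02$ except with probability $o(1/N)$. By the formula for the density of a shifted Gaussian,
\[
\E_\xi[\Acc(W+u\one_{x_0}+\xi)]=\Psi(u)+o(1/N)
\]
uniformly in $u$, where
\begin{equation}\label{eq:Psi}
\Psi(u)=\E_Y\Big[\one\{\|Y\|_\infty\le0.02\}\,\exp\Big(\frac{u\langle Y,h_{\rm lo}\rangle}{\beta^2}-\frac{u^2\|h_{\rm lo}\|_2^2}{2\beta^2}\Big)\Acc(W+Y+uh_{\rm hi})\Big].
\end{equation}
In \eqref{eq:Psi}, $Y$ has the same centered Gaussian law as $\xi$.

\textbf{Bounding the high weights.} Fix $Y$ with $\|Y\|_\infty\le0.02$. Then $p_{W+Y}\ge0.055/N$. Since $h_{\rm hi}$ has average zero and $uh_{\rm hi}\ge-o(1)$, the vector $p_{W+Y+uh_{\rm hi}}$ is a distribution for all $u\in[0,\Lambda]$. Adding $uh_{\rm hi}$ shifts $\lambda(b)$ by $0.9u(-1)^{[x_0,b]}/N$ for $|b|\ge k$, and leaves the other eigenvalues unchanged.

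Write $\Pr_0$ and $\E_0$ for a run of the tester on $p_{W+Y}$. By Lemma~\ref{lem:sep},
\begin{equation}\label{eq:lr}
\Acc(W+Y+uh_{\rm hi})=\E_0\Big[\one\{\text{accept}\}\prod_{t=1}^T(1+u\zeta_t)\Big],\qquad\zeta_t=\frac{0.9\,\pi_o\Gamma_o}{N\Pr_0[o]} .
\end{equation}
Here $o$ is the $t$-th outcome, and $\pi$, $\Gamma$ (with $x=x_0$) and $\Pr_0[o]$ refer to the $t$-th query given the history. Conditioned on the history, parts (a) and (c) of the lemma show that $\zeta_t$ has mean zero and second moment at most $20/(N3^k)$.

The right side of \eqref{eq:lr} is a polynomial in $u$, which we now evaluate at complex $u$. By Cauchy--Schwarz and successive conditioning, its modulus is at most
\[
\Big(1+\frac{20|u|^2}{N3^k}\Big)^{T/2}\le\exp(1)\qquad\text{for }|u|\le2\Lambda,
\]
where we used \eqref{eq:T}.

\textbf{Matching moments.} Substituting this polynomial into \eqref{eq:Psi} extends $\Psi$ to an entire function. For $|u|\le2\Lambda$, the exponential factor in \eqref{eq:Psi} has expected modulus $\exp\big((\operatorname{Im}u)^2\|h_{\rm lo}\|_2^2/(2\beta^2)\big)=1+o(1)$. Hence $|\Psi(u)|\le3$ on that disc. By Cauchy's estimate, the $d$-th Taylor coefficient of $\Psi$ has modulus at most $3(2\Lambda)^{-d}$. The variables $U^0$ and $U^1$ lie in $[0,\Lambda]$ and their first $K$ moments agree, so
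\[
|\E\Psi(U^0)-\E\Psi(U^1)|\le\sum_{d>K}3\cdot2^{-d}=\frac3{N^2}.
\]
Each switch therefore changes $\E[\Acc(f)]$ by $o(1/N)$, which proves the testing bound.

Finally, all these instances are $40s$-sparse, and an estimate of $p$ within distance $1/20$ distinguishes the two cases. Rescaling $s$ gives the bound for learning.
\end{proof}

\end{document}
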